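\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\Proof}{\noindent\textbf{Proof.}\ }
\newcommand{\HB}{\hfill$\Box$\par\medskip}
\newcommand{\emb}{\hookrightarrow}
\newcommand{\cov}{\sqsubseteq}

\title{Order Independence up to Duplicates\\ in Compact Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Apt's theorem that hereditary dominance relations on finite games are order independent. We allow compact metric strategy sets, continuous payoffs, and transfinite eliminations that keep the strategy sets closed. If a dominance relation is invariant under renaming and duplication of strategies, and is hereditary up to duplicates along such eliminations, then all final games coincide up to duplicates and renaming. For such eliminations this carries the theorem of Marx and Swinkels over to compact games, and that of Chen and Micali to finitely branching games of infinite horizon with continuous payoffs and no chance moves. For a class of dominance relations that we call regular, the hereditarity condition is also necessary.
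\end{abstract}

\section{Introduction}

Apt \cite{Apt11}, building on \cite{GKZ90,Apt04}, proved that on finite games every hereditary dominance relation is order independent. Hereditarity means that a dominated strategy spared in an elimination step is still dominated afterwards. Two kinds of order independence results lie outside this theorem.

The first kind concerns infinite games, see \cite{DS02,CLL07,Man24,Cre26}. In particular, Luo, Qian and Qu \cite{LQQ20} showed for arbitrary sets that hereditarity along transfinite eliminations, which they call Monotonicity*, yields a unique final set.

The second kind concerns relations that are not hereditary, and for which the final game is unique only up to duplicate strategies and renaming. The main examples are the nice weak dominance of Marx and Swinkels \cite{MS97} and the distinguishable dominance of Chen and Micali \cite{CM13}. General treatments are given in \cite{Apt04,Per18,LQQ20}. All results of this second kind that we know of assume that the game is finite.

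We prove a generic result of the second kind for games with compact metric strategy sets and continuous payoffs. Eliminations may be transfinite, but must keep the strategy sets closed. Theorem~\ref{thm:main} states that the final game is unique up to duplicates and renaming whenever the dominance relation is invariant under these operations and is hereditary up to duplicates along eliminations. It contains Apt's theorem, and it yields infinite versions of the theorems of \cite{MS97} and \cite{CM13}. For instance, it applies to weak dominance in every compact zero-sum game with continuous payoffs.

Theorem~\ref{thm:converse} is a converse. It concerns invariant relations that use only the current game, ignore the opponents' payoffs and satisfy two elementary rationality conditions. For them our hereditarity condition is necessary and sufficient, and has to be checked for a single step only. We also show that the result on weak dominance fails if any one of closedness, compactness and continuity is dropped.

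\section{Dominance relations}

By a \bfe{compact game} we mean a tuple
\[
G=(G_1,\ldots,G_n,p_1,\ldots,p_n,z).
\]
Here each strategy set $G_i$ is a non-empty compact metric space and each payoff function $p_i$ is continuous on $G_1\times\cdots\times G_n$. Further, $z$ is a continuous function from this product to a metric space $(Z,d)$, and $z(s)=z(s')$ implies $p_i(s)=p_i(s')$ for all $i$. We call $z(s)$ the \bfe{result} of $s$. It records what we wish to distinguish: the joint strategy itself, the payoff vector, or the play of an extensive game. Finite games are compact under the discrete metric.

A \bfe{restriction} is a tuple $R=(R_1,\ldots,R_n)$ of non-empty \emph{closed} sets $R_i\subseteq G_i$. It is itself a compact game. Inclusions and intersections of restrictions are taken componentwise. We put $R_{-i}:=\prod_{j\ne i}R_j$ and write $(A,R_{-i})$ for $R$ with $R_i$ replaced by $A$.

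For $s,t\in G_i$ let
\[
d_i^R(s,t):=\max_{x\in R_{-i}}d\bigl(z(s,x),z(t,x)\bigr).
\]
This is a pseudometric, and it is continuous because $z$ is uniformly continuous. We call $s$ and $t$ \bfe{$R$-duplicates}, and write $s\equiv_R t$, if $d_i^R(s,t)=0$. For $A,B\subseteq G_i$ we write $A\cov_R B$ if every element of $A$ has an $R$-duplicate in $B$. We use the following facts without mention.
\begin{itemize}
\item The relation $\cov_R$ is transitive and contains inclusion. It depends only on $R_{-i}$, and $A\cov_RB$ remains true when $R_{-i}$ shrinks.
\item If $B$ is closed, then by compactness so is the set of strategies with an $R$-duplicate in $B$. In this case $A\cov_RB$ implies $\overline A\cov_RB$.
\end{itemize}

An \bfe{embedding} of a restriction $R$ in a restriction $Q$ is a tuple $f$ of functions $f_i:R_i\to Q_i$, not necessarily continuous, such that
\[
z(f_1(s_1),\ldots,f_n(s_n))=z(s_1,\ldots,s_n)
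\]
for all joint strategies of $R$. It is an \bfe{equivalence} if moreover $Q_i\cov_Q f_i(R_i)$ for all $i$. We then write $R\approx Q$. By Lemma~\ref{lem:equiv} in the appendix, $\approx$ is an equivalence relation, and equivalent restrictions become the same game, up to a homeomorphic renaming of strategies, once duplicates are merged. In particular they have the same set of results.

As in \cite{Apt11}, dominance is unary. A \bfe{dominance relation} $D$ specifies for each restriction $R$ of $G$ and each $i$ a proper subset $D_i(R)$ of $R_i$, the strategies \bfe{dominated in $R$}. Put
\[
U_i(R):=R_i\setminus D_i(R),\qquad T_i(R):=\overline{U_i(R)},
\]
and $T(R):=(T_1(R),\ldots,T_n(R))$. For restrictions $R'\subseteq R$ we write $R\to R'$ if all removed strategies are dominated in $R$. We allow $R'=R$. Since $R'$ is closed, $R\to R'$ is the same as $T(R)\subseteq R'\subseteq R$.

An \bfe{iteration} is a sequence $(R^\alpha)_{\alpha\le\gamma}$, with $\gamma$ a countable ordinal, such that $R^\alpha\to R^{\alpha+1}$ for $\alpha<\gamma$ and $R^\lambda=\bigcap_{\alpha<\lambda}R^\alpha$ for limit $\lambda\le\gamma$. We then write $R^0\to^*R^\gamma$. An \bfe{outcome} of $G$ is a restriction $R$ with $G\to^*R$ that cannot be reduced further, that is, $T(R)=R$.

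By compactness the intersections are non-empty. A strictly decreasing transfinite sequence of closed subsets of a compact metric space is countable. So uncountable ordinals would add nothing, and every iteration from $G$ can be prolonged to an outcome by applying $T$ repeatedly. An outcome of an infinite game may contain dominated strategies, but only as limits of undominated ones, as with the limit admissibility of \cite{SS95}. Section~\ref{sec:examples} shows why we keep these limits.

We say that, on the game $G$, the relation $D$ is
\begin{itemize}
\item \bfe{order independent up to duplicates} if any two outcomes of $G$ are equivalent,
\item \bfe{invariant} if for every equivalence $f$ of a restriction $R$ with a restriction $Q$, every $i$ and every $s\in R_i$,
\[
s\in D_i(R)\quad\text{iff}\quad f_i(s)\in D_i(Q),
\]
\item \bfe{weakly hereditary} if for all $i$,
\[
G\to^*R\to^*R'\quad\text{implies}\quad T_i(R')\cov_{R'}T_i(R).
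\]
\end{itemize}
When no game is mentioned, the property is meant for all compact games.

So weak hereditarity lets a strategy dominated in $R$ become undominated later, provided that it has by then become a duplicate of a member of $T_i(R)$. Imposing the condition along whole iterations follows \cite{LQQ20}. For finite games, related relaxations up to equivalent strategies appear in \cite{Per18,LQQ20}. Note that swapping two $R$-duplicates in $R_i$ is an equivalence of $R$ with itself. So under invariance both or neither are dominated in $R$.

As an illustration take weak dominance in the following zero-sum game, with $z$ the payoff vector.
\[
\begin{array}{c|ccc}
 &b_0&b_1&b_2\\\hline
a_1&0&1&0\\
a_2&0&0&1
\end{array}
\]
Removing $b_1,a_1,b_2$ in turn gives $(\{a_2\},\{b_0\})$, while removing $b_2,a_2,b_1$ gives $(\{a_1\},\{b_0\})$. These outcomes are disjoint but equivalent.

\section{Proofs of order independence}

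Our main result, proved in the appendix, is the following.

\begin{theorem}\label{thm:main}
A dominance relation that is invariant and weakly hereditary on a compact game $G$ is order independent up to duplicates on $G$.
\end{theorem}

Suppose that $G$ is finite and $z$ is the identity. Then duplicates are equal and embeddings are inclusions. So every relation is invariant and $\approx$ is equality. Hereditarity states that $R\to R'$ implies $U_i(R')\subseteq U_i(R)$, which gives weak hereditarity by induction. Hence Theorem~1 of \cite{Apt11} is a special case.

In applications we do not need to examine transfinite iterations. Consider the following two conditions, each for all players $i$ and all restrictions $R'\subseteq R$ of $G$.
\begin{itemize}
\item[(C)] If $R'_{-i}=R_{-i}$, then $U_i(R)\cap R'_i\subseteq U_i(R')$.
\item[(H)] If $T_i(R)\subseteq R'_i$, then $T_i(R')\cov_{R'}T_i(R)$.
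\end{itemize}
The first is Chernoff's condition from choice theory: an undominated strategy stays undominated when some of its competitors are removed. The second refers to a single step in which player $i$ removes only dominated strategies. To verify it, it suffices to show $U_i(R')\cov_{R'}T_i(R)$.

\begin{lemma}[One Step]\label{lem:step}
If $D$ is invariant and satisfies (C) and (H) on a compact game $G$, then it is weakly hereditary on $G$.
\end{lemma}

\Proof
Let $(R^\alpha)_{\alpha\le\gamma}$ be an iteration from $R$ to $R'$. Fix $i$, put $X:=R'_{-i}$ and $F(A):=T_i(A,X)$, and write $\cov$ for $\cov_{R'}$. Duplicates are meant with respect to $R'$. Condition (H) for $(R_i^\alpha,X)\subseteq R^\alpha$ gives
\begin{equation}\label{eq:one}
F(R_i^\alpha)\cov T_i(R^\alpha).
\end{equation}

We claim that for non-empty closed sets $B\subseteq A\subseteq G_i$,
\begin{equation}\label{eq:two}
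F(A)\cov B\quad\text{implies}\quad F(A)\cov F(B)\cov F(A).
\end{equation}
Let $B'$ consist of the elements of $A$ with a duplicate in $B$. It is closed and contains $F(A)$. The inclusion of $(B,X)$ in $(B',X)$ is an equivalence, so $U_i(B,X)=U_i(B',X)\cap B$ by invariance. Together with (H) this gives $F(B)\subseteq F(B')\cov F(A)$. Next, by (C) each $s\in U_i(A,X)$ belongs to $U_i(B',X)$. So does a duplicate of $s$ in $B$, which therefore lies in $U_i(B,X)$. Hence $F(A)\cov F(B)$, and (\ref{eq:two}) is proved.

We now show by induction that $F(R_i)\cov R_i^\alpha$ for all $\alpha\le\gamma$. This is clear for $\alpha=0$. If it holds for some $\alpha<\gamma$, then by (\ref{eq:two}) and (\ref{eq:one})
\[
F(R_i)\cov F(R_i^\alpha)\cov T_i(R^\alpha)\subseteq R_i^{\alpha+1}.
\]
Let $\lambda$ be a limit and $s\in F(R_i)$. The sets of duplicates of $s$ in $R_i^\alpha$, for $\alpha<\lambda$, are non-empty, compact and decreasing. So $s$ has a duplicate in $R_i^\lambda$.

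Thus $F(R_i)\cov R'_i$. Using (\ref{eq:two}) and (\ref{eq:one}) once more, we get $T_i(R')=F(R'_i)\cov F(R_i)\cov T_i(R)$.
\HB

We now apply these results to four dominance relations.

\subsection{Nice weak dominance}

For $s,t\in R_i$ write $t\succeq_Rs$ if
\[
\forall x\in R_{-i}\ \bigl(p_i(t,x)>p_i(s,x)\ \text{ or }\ z(t,x)=z(s,x)\bigr).
\]
Call $s$ \bfe{nicely weakly dominated} in $R$ if $t\succeq_Rs$ for some $t\in R_i$ that is not an $R$-duplicate of $s$. When $z$ is the payoff vector, this is the notion of \cite{MS97}. When $z$ is the identity, it is strict dominance.

The relation $\succeq_R$ need not be closed, but it has enough maximal elements. We state this in a form that also covers mixed strategies. The argument is that of the ordering principle of Brezis and Browder \cite{BB76}.

\begin{lemma}[Maximality]\label{lem:max}
Let $K,X$ be non-empty compact metric spaces and $E$ a metric space. Let $u:K\times X\to\mathbb R$ and $e:K\times X\to E$ be continuous, and suppose that $e(a,x)=e(b,x)$ implies $u(a,x)=u(b,x)$. Write $b\succeq a$ if for each $x$ either $u(b,x)>u(a,x)$ or $e(b,x)=e(a,x)$. Then $\succeq$ is a preorder, and for every $a$ there is $b\succeq a$ such that $c\succeq b$ implies $e(c,\cdot)=e(b,\cdot)$.
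\end{lemma}

\Proof
The relation $b\succeq a$ says that $u(b,\cdot)\ge u(a,\cdot)$ and that $e(b,x)=e(a,x)$ wherever equality holds. So it is reflexive and transitive. Take a dense sequence $(x_k)$ in $X$ and put $v(a):=\sum_k2^{-k}u(a,x_k)$. If $b\succeq a$, then $v(b)\ge v(a)$. If moreover $v(b)=v(a)$, then $u(b,\cdot)=u(a,\cdot)$ by continuity, and so $e(b,\cdot)=e(a,\cdot)$.

Put $a^0:=a$ and choose $a^{k+1}\succeq a^k$ with
\[
v(a^{k+1})\ge\sup\{v(c)\mid c\succeq a^k\}-2^{-k}.
\]
Let $b$ be the limit of a subsequence. For each $x$ the sequence $u(a^l,x)$ is non-decreasing with limit $u(b,x)$. If $u(b,x)=u(a^k,x)$, then $e(a^l,x)=e(a^k,x)$ for all $l\ge k$, whence $e(b,x)=e(a^k,x)$. So $b\succeq a^k$ for all $k$. If now $c\succeq b$, then $v(c)\le v(a^{k+1})+2^{-k}\le v(b)+2^{-k}$ for all $k$. Hence $v(c)=v(b)$ and $e(c,\cdot)=e(b,\cdot)$.
\HB

Taking $K=R_i$, $X=R_{-i}$, $u=p_i$ and $e=z$, we find for every $s\in R_i$ some $t\in U_i(R)$ with $t\succeq_Rs$. In particular $U_i(R)\ne\emptyset$.

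To check (H), let $R'\subseteq R$, $T_i(R)\subseteq R'_i$ and $s\in U_i(R')$. Take $t$ as above. Then $t\in R'_i$ and $t\succeq_{R'}s$. Since $s$ is undominated in $R'$, it is an $R'$-duplicate of $t$. Condition (C) is immediate.

For invariance, let $f$ be an equivalence of $R$ with $Q$. Every strategy in $Q$ is a $Q$-duplicate of one in the image of $f$, and replacing strategies by duplicates changes no result in $Q$. So $t\succeq_Rs$ iff $f_i(t)\succeq_Qf_i(s)$, and likewise for $\equiv$. Also, a dominating strategy in $Q_i$ can be taken in $f_i(R_i)$. Invariance follows, and Lemma~\ref{lem:step} and Theorem~\ref{thm:main} yield the following.

\begin{corollary}\label{cor:nice}
Nice weak dominance is order independent up to duplicates on every compact game.
\end{corollary}

For finite games, with $z$ the payoff vector, this is due to \cite{MS97}. Other proofs of that case are in \cite{Apt04,LQQ20}.

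\subsection{Weak dominance}

A strategy $s$ is \bfe{weakly dominated} in $R$ if for some $t\in R_i$ we have $p_i(t,x)\ge p_i(s,x)$ for all $x\in R_{-i}$, with at least one strict inequality. Let $z$ be the payoff vector. The game satisfies \bfe{transference of decisionmaker indifference} (TDI) if, for all $i$, $p_i(s,x)=p_i(t,x)$ implies $z(s,x)=z(t,x)$, where $s,t\in G_i$ and $x\in G_{-i}$. Two-player zero-sum games and games with a common payoff function are examples. Under TDI weak dominance and nice weak dominance coincide.

\begin{corollary}\label{cor:weak}
On every compact game that satisfies TDI, with $z$ the payoff vector, weak dominance is order independent up to duplicates.
\end{corollary}

Both the TDI condition and the finite case come from \cite{MS97}.

\subsection{Nice dominance by a mixed strategy}

To average results we need a linear structure. Call a compact game \bfe{linear} if $z=(z_1,z_2,\ldots)$ takes values in $\ell^2$, where the $z_k$ are continuous real functions, $\sum_k\max z_k^2<\infty$, and $z_j=p_j$ for $j\le n$. This puts no condition on the payoffs, since one can take $z=(p_1,\ldots,p_n,0,\ldots)$.

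Let $\Delta R_i$ be the compact metrizable space of Borel probability measures on $R_i$, with the weak topology. We identify strategies with point masses. Taking expectations extends $z$ and $p_i$ continuously to $\Delta R_i\times R_{-i}$, and we define $\succeq_R$ on $\Delta R_i$ by the same formula as before. Call $s\in R_i$ \bfe{nicely dominated by a mixed strategy} in $R$ if $m\succeq_Rs$ for some $m\in\Delta R_i$ that is not concentrated on the $R$-duplicates of $s$.

When $z$ is the payoff vector, this combines two eliminations: of strategies nicely weakly dominated by a mixture, and of strategies that are payoff equivalent to a mixture of non-duplicates.

The next lemma has the role that the Persistence Lemma has in \cite{Apt11}. We replace dominated strategies by means of a measurable selection, as is done for strict dominance in \cite{EF26}. We break ties with a strictly convex function, as in the usual proof of Choquet's theorem. The selection comes from the Jankov--von Neumann theorem \cite[18.1, 21.10]{Kec95}: a Borel subset of a product of two Polish spaces contains the graph of a universally measurable function defined on its first projection.

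\begin{lemma}[Persistence]\label{lem:persist}
Consider nice dominance by a mixed strategy in a restriction $R$ of a linear compact game. For every $s\in R_i$ there is $m\in\Delta R_i$ such that $m\succeq_Rs$ and $m(T_i(R))=1$. In particular $U_i(R)\neq\emptyset$.
\end{lemma}

\Proof
By Lemma~\ref{lem:max} with $K=\Delta R_i$ there is $m^0\succeq_Rs$ such that every $m'\succeq_Rm^0$ belongs to the compact set
\[
M:=\{m\in\Delta R_i\mid z(m,x)=z(m^0,x)\text{ for all }x\in R_{-i}\}.
\]
Take a dense sequence $(x_k)$ in $R_{-i}$ and put $w(t):=\sum_k2^{-k}\|z(t,x_k)\|^2$. This function is continuous, so some $m\in M$ maximizes $\int w\,dm$ on $M$. We have $m\succeq_Rm^0\succeq_Rs$. It remains to show that $m(O)=0$, where $O:=R_i\setminus T_i(R)$.

Let $P$ be the set of pairs $(t,\mu)\in R_i\times\Delta R_i$ such that
\[
\mu\succeq_Rt\quad\text{and}\quad\int d_i^R(r,t)\,\mu(dr)>0.
\]
The second condition is open. The pairs violating the first form the projection of the $\sigma$-compact set
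\[
\{(t,\mu,x)\mid p_i(\mu,x)\le p_i(t,x),\ z(\mu,x)\ne z(t,x)\}.
\]
So $P$ is Borel. Its first projection is $D_i(R)$, which contains $O$. Hence there is a universally measurable map $t\mapsto\mu_t$ on $R_i$ with $(t,\mu_t)\in P$ for $t\in O$ and $\mu_t=t$ for $t\notin O$. Put $m':=\int\mu_t\,m(dt)$.

Fix $x\in R_{-i}$. For all $t$ we have $p_i(\mu_t,x)\ge p_i(t,x)$, with equality only if $z(\mu_t,x)=z(t,x)$. So either $p_i(m',x)>p_i(m,x)$, or else $z(\mu_t,x)=z(t,x)$ for $m$-almost all $t$, and then $z(m',x)=z(m,x)$. Thus $m'\succeq_Rm$, and so $m'\in M$. Consequently the second alternative holds for every $x$.

It follows that $m$-almost every $t$ satisfies $z(\mu_t,x_k)=z(t,x_k)$ for all $k$. For such $t$,
\[
\int w\,d\mu_t-w(t)=\int\sum_k2^{-k}\|z(r,x_k)-z(t,x_k)\|^2\,\mu_t(dr).
\]
The sum on the right is positive whenever $r$ is not an $R$-duplicate of $t$. So the integral is positive for $t\in O$, and it is zero for $t\notin O$. Since $\int w\,dm'\le\int w\,dm$, we conclude that $m(O)=0$.
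\HB

To check (H), let $R'\subseteq R$, $T_i(R)\subseteq R'_i$ and $s\in U_i(R')$. The measure $m$ of Lemma~\ref{lem:persist} belongs to $\Delta R'_i$ and satisfies $m\succeq_{R'}s$. Since $s$ is undominated in $R'$, $m$ is concentrated on the $R'$-duplicates of $s$. So one of them lies in $T_i(R)$. Condition (C) is again immediate.

Finally, whether $m$ dominates $s$ depends only on their images in the compact metric space of duplicate classes of $R_i$. Every probability measure on that space is the image of some $m$, because a continuous surjection of compact metric spaces induces a surjection of probability measures. By Lemma~\ref{lem:equiv} an equivalence induces homeomorphisms of the spaces of duplicate classes, and these preserve results. This proves invariance.

\begin{corollary}\label{cor:mixed}
Nice dominance by a mixed strategy is order independent up to duplicates on every linear compact game.
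\end{corollary}

For finite games, with $z$ the payoff vector, this combined elimination was treated in \cite{MS97,Apt04}.

\subsection{Distinguishable dominance}

Consider an extensive game with finitely many players, finitely many actions at each node and no chance moves. Information may be imperfect and plays may be infinite. Assume that the payoffs are continuous functions of the play, where plays are close if they share a long initial segment. Discounted sums of bounded stage payoffs are an example.

A strategy selects an action at each information set of its owner. So $G_i$ is a countable product of finite sets, and is compact and metrizable. Enumerate the nodes as $h_1,h_2,\ldots$. Put $z_j:=p_j$ for $j\le n$, and let $z_{n+k}(s)$ be $2^{-k}$ if the play of $s$ passes through $h_k$, and $0$ otherwise. Any given number of initial moves depends on finitely many coordinates of $s$, so we obtain a linear compact game.

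Now $z(m,x)=z(s,x)$ holds iff, against $x$, the mixture $m$ almost surely produces the same play as $s$. Otherwise we say that $x$ \emph{distinguishes} $m$ from $s$. Using a countable dense subset of $R_{-i}$, we see that no $x\in R_{-i}$ distinguishes them iff $m$ is concentrated on the $R$-duplicates of $s$. So $s$ is nicely dominated by $m$ in $R$ iff some $x\in R_{-i}$ distinguishes them and $p_i(m,x)>p_i(s,x)$ for every such $x$. This is \bfe{distinguishable dominance}, and Corollary~\ref{cor:mixed} applies.

\begin{corollary}
On every extensive game of the above kind, distinguishable dominance is order independent up to duplicates. In particular, all outcomes generate the same set of plays.
\end{corollary}

Chen and Micali \cite{CM13} introduced this relation and proved the result for finite games.

\section{Necessity of the assumptions}

\subsection{A converse}

Call a dominance relation, defined on all compact games, \bfe{regular} if it is invariant and satisfies (C) and the following two conditions.
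\begin{itemize}
\item[(L)] $D_i(R)$ depends only on the spaces $R_1,\ldots,R_n$, on the values of $p_i$ on $R$, and on the set of triples $(s,t,x)\in R_i\times R_i\times R_{-i}$ with $z(s,x)=z(t,x)$.
\item[(M)] If on $R$ the payoff $p_i$ depends only on the strategy of player $i$, then $U_i(R)$ is the set of its maximizers in $R_i$.
\end{itemize}
Strict, weak and nice weak dominance by a pure strategy are all regular.

\begin{theorem}\label{thm:converse}
For a regular dominance relation $D$ the following statements, each taken over all compact games, are equivalent.
\begin{itemize}
\item[(a)] $D$ is order independent up to duplicates.
\item[(b)] $D$ is weakly hereditary.
\item[(c)] $R\to R'$ implies $T_i(R')\cov_{R'}T_i(R)$ for all $i$.
\item[(d)] $D$ satisfies (H).
\end{itemize}
The same holds if throughout we consider only finite games, or only games with injective $z$, or both.
\end{theorem}

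\Proof
Lemma~\ref{lem:step} shows that (d) implies (b), and Theorem~\ref{thm:main} that (b) implies (a). By (L) any restriction can be taken as the initial game, so (b) implies (c). It remains to derive (d) from each of (c) and (a).

Let $R'\subseteq R$ and $T_i(R)\subseteq R'_i$. Define a compact game $\hat G$ with strategy sets $R_1,\ldots,R_n$ by
\[
\hat p_i:=p_i,\qquad \hat p_j(s):=-\operatorname{dist}(s_j,R'_j)\quad(j\ne i),\qquad \hat z(s):=(z(s),s_{-i}).
\]
It is finite if $G$ is, and $\hat z$ is injective if $z$ is. Player $i$ has the same duplicates in both games, and by (L) the same operator $T_i$. By (M), in $\hat G$ we have $T_j(Q)=R'_j$ whenever $j\ne i$ and $R'_j\subseteq Q_j$. So $R\to R'$ holds in $\hat G$, and (c) yields $T_i(R')\cov_{R'}T_i(R)$.

Assume (a) instead. Put $X:=R'_{-i}$ and $F(B):=T_i(B,X)$. For every closed $B$ with $T_i(R)\subseteq B\subseteq R_i$ we have in $\hat G$
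\[
R\to(B,X)\to(F(B),X).
\]
By (C), $U_i(B,X)\subseteq U_i(F(B),X)$. So $F(F(B))=F(B)$, and $(F(B),X)$ is an outcome of $\hat G$. Taking $B=R'_i$ and $B=T_i(R)$, we obtain an equivalence $f$ of $(T_i(R'),X)$ with $(F(T_i(R)),X)$. Since $\hat z$ records the strategies of the opponents, $f_j$ is the identity for $j\ne i$. Hence each $s\in T_i(R')$ is an $R'$-duplicate of $f_i(s)\in T_i(R)$.
\HB

For finite games with injective $z$, statement (c) is exactly the hereditarity of \cite{Apt11}. The closest earlier converse is that of Trost \cite{Tro14}. He characterizes exact order independence for procedures given by choice rules, assuming among other things the independence of unfavourable acts. Theorem~\ref{thm:converse} also covers duplicates and transfinite iterations.

\subsection{Two counterexamples}\label{sec:examples}

Consider weak dominance in the zero-sum game with
\[
G_1=\{a_1,a_2,\ldots,a_\infty,c\},\qquad G_2=\{b_1,b_2,\ldots,b_\infty\},
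\]
where $a_k$ converges to $a_\infty$, $b_k$ converges to $b_\infty$, and all other points are isolated. Let $p_1(a_k,b_k)=2^{-k}$ for finite $k$, let $p_1(c,\cdot)=-1$, and let $p_1=0$ elsewhere. With $z$ the payoff vector this is a compact game that satisfies TDI.

For finite $k$, $b_k$ is weakly dominated by $b_\infty$ as long as $a_k$ is present. Removing all these $b_k$ together with $c$ gives an outcome in which all payoffs are $0$. Suppose now that non-closed strategy sets are allowed. We may then remove $a_\infty$, which is weakly dominated by $a_1$, and continue with $b_1,a_1,b_2,a_2,\ldots$. Indeed, once $b_k$ is gone, $a_k$ is weakly dominated by $a_{k+1}$. In the limit only $(c,b_\infty)$ remains, and player~1 gets $-1$. So Corollary~\ref{cor:weak} fails without closedness.

Next, delete $a_\infty$ from the game. Under the discrete metric all sets are closed and the payoffs are continuous, and the same two eliminations show that compactness cannot be dropped. If instead we keep the original topology on $G_2$ and let $a_k$ converge to $c$, then only continuity is lost. Both $(\{c\},\{b_\infty\})$ and $(\{a_1,a_2,\ldots,c\},\{b_\infty\})$ are then outcomes, and they are not equivalent.

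The second example shows that in Theorem~\ref{thm:main} weak hereditarity cannot be replaced by its one-step form (c). Take one player, $G_1=\{2,1,\frac12,\frac13,\ldots,0\}$, and $z$ the identity. In an infinite restriction declare dominated the strategy $2$, if present, and the largest strategy other than $2$. In a finite restriction declare nothing dominated. This relation is invariant. A step removes at most two strategies, so a dominated strategy that survives it is still dominated. Yet both $\{0\}$ and $\{0,2\}$ are outcomes.

\section{Conclusions}

Apt's method, in which order independence is reduced to a check of one elimination step, extends to invariant relations satisfying (C) on compact games, provided that the strategy sets are kept closed and outcomes are compared up to duplicates. For regular relations the check is also necessary.

The usual tools do not apply directly in this setting. Newman's Lemma needs termination. Arguments showing that one outcome is contained in every stage of another iteration fail because outcomes can be disjoint. We replaced inclusion by embeddability, and compactness makes this work for two reasons. Restrictions that embed in each other are equivalent, so embeddability partially orders the equivalence classes. Moreover, the limit stages of an iteration are infima in this order, so the limits of two iterations can be interchanged.

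Both facts rely on the joint continuity of $z$. We do not know whether Corollary~\ref{cor:nice} holds when results and payoffs are only continuous in each strategy separately.

\section*{Appendix}

This appendix proves Theorem~\ref{thm:main}. Fix a compact game $G$, and write $R\emb Q$ if the restriction $R$ has an embedding in the restriction $Q$. This is a preorder that contains inclusion. The first lemma adapts the classical argument that a non-contracting self-map of a compact metric space has dense image \cite{FH36}.

\begin{lemma}[Equivalence]\label{lem:equiv}
Let $R$ and $Q$ be restrictions.
\begin{itemize}
\item[(i)] Every equivalence $f$ of $R$ with $Q$ satisfies $d_i^Q(f_i(s),f_i(t))=d_i^R(s,t)$ for $s,t\in R_i$. So $f_i$ induces an isometric bijection between the compact metric spaces of duplicate classes of $R_i$ and $Q_i$.
\item[(ii)] $R\approx Q$ iff $R\emb Q$ and $Q\emb R$.
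\end{itemize}
\end{lemma}

\Proof
Changing one coordinate at a time shows that joint strategies $q,q'$ of $Q$ satisfy
\begin{equation}\label{eq:lip}
d(z(q),z(q'))\le\sum_jd_j^Q(q_j,q'_j).
\end{equation}
Directly from the definitions, every embedding $f$ of $R$ in $Q$ satisfies
\begin{equation}\label{eq:expand}
d_i^Q(f_i(s),f_i(t))\ge d_i^R(s,t).
\end{equation}

Call an embedding $f$ \emph{dense} if each $f_j(R_j)$ is $d_j^Q$-dense in $Q_j$. Suppose this is so. Given $y\in Q_{-i}$ and $\varepsilon>0$, choose $x\in R_{-i}$ with $\sum_{j\ne i}d_j^Q(y_j,f_j(x_j))<\varepsilon$. By (\ref{eq:lip}),
\[
d\bigl(z(f_i(s),y),z(f_i(t),y)\bigr)\le d\bigl(z(s,x),z(t,x)\bigr)+2\varepsilon.
\]
So (\ref{eq:expand}) is an equality. Equivalences are dense, and (i) follows.

Conversely, a dense embedding is an equivalence. Indeed, for $q\in Q_i$ choose $s^k\in R_i$ such that $d_i^Q(f_i(s^k),q)$ tends to $0$. We may assume that $s^k$ converges to some $s\in R_i$. Then $d_i^Q(f_i(s^k),f_i(s))=d_i^R(s^k,s)$ tends to $0$, so $q\equiv_Qf_i(s)$.

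For (ii), let first $f$ be an equivalence. For $q\in Q_i$ choose $g_i(q)\in R_i$ with $f_i(g_i(q))\equiv_Qq$. By (\ref{eq:lip}), $g$ embeds $Q$ in $R$.

Now let $f$ embed $R$ in $Q$ and let $g$ embed $Q$ in $R$. Then $h:=f\circ g$ embeds $Q$ in itself. Take $q\in Q_i$ and $\varepsilon>0$. By compactness there are $k<l$ such that the iterates of $h_i$ satisfy $d_i^Q(h_i^k(q),h_i^l(q))<\varepsilon$. Applying (\ref{eq:expand}) $k$ times to $h$ gives $d_i^Q(q,h_i^{l-k}(q))<\varepsilon$. Since $h_i^{l-k}(q)\in f_i(R_i)$, the embedding $f$ is dense, and hence an equivalence.
\HB

So $\emb$ induces a partial order $\le$ on the $\approx$-classes $[R]$ of restrictions. Below, convergence of restrictions is meant componentwise in the Hausdorff metric. Under this metric the non-empty closed subsets of a compact metric space form a compact space \cite[4.26]{Kec95}, in which a decreasing sequence converges to its intersection.

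\begin{lemma}[Infimum]\label{lem:inf}
Let $\lambda$ be a countable limit ordinal and let $(R^\alpha)_{\alpha<\lambda}$ be restrictions whose classes are non-increasing. There is an increasing sequence $(\alpha_k)$, cofinal in $\lambda$, such that $R^{\alpha_k}$ converges to a restriction $R$, and $[R]=\inf_{\alpha<\lambda}[R^\alpha]$. If the $R^\alpha$ decrease under inclusion, then $R=\bigcap_{\alpha<\lambda}R^\alpha$.
\end{lemma}

\Proof
We first show that $\emb$ is closed. Let $P^k$ converge to $P$ and $Q^k$ to $Q$, and let $f^k$ embed $P^k$ in $Q^k$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For each $i$ and each $s_i\in P_i$ fix points $s_i^k\in P_i^k$ converging to $s_i$, and put $f_i(s_i):=\lim_{\mathcal U}f_i^k(s_i^k)$. This limit exists by compactness and lies in $Q_i$. For a joint strategy $s$ of $P$, continuity of $z$ gives
\[
z(f(s))=\lim\nolimits_{\mathcal U}z(f^k(s^k))=\lim\nolimits_{\mathcal U}z(s^k)=z(s).
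\]
So $P\emb Q$.

Now take an increasing sequence cofinal in $\lambda$, and pass to a subsequence $(\alpha_k)$ along which the restrictions converge, say to $R$. For each $\alpha<\lambda$ we have $R^{\alpha_k}\emb R^\alpha$ for large $k$, so $R\emb R^\alpha$. If $P\emb R^\alpha$ for all $\alpha<\lambda$, then likewise $P\emb R$. Hence $[R]$ is the infimum. The last claim holds because $(\alpha_k)$ is cofinal.
\HB

From now on $D$ is invariant and weakly hereditary on $G$. For classes $X,Y$ write $X\Rightarrow Y$ if $R\to R'$ for some $R\in X$ and $R'\in Y$. This implies $Y\le X$. A \bfe{run} is a sequence of classes $(X^\alpha)_{\alpha\le\gamma}$, with $\gamma$ countable, such that $X^\alpha\Rightarrow X^{\alpha+1}$ for $\alpha<\gamma$ and $X^\lambda=\inf_{\alpha<\lambda}X^\alpha$ for limit $\lambda\le\gamma$. Runs are non-increasing. By Lemma~\ref{lem:inf} the classes of an iteration form a run.

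\begin{lemma}[Lifting]\label{lem:lift}
\mbox{}
\begin{itemize}
\item[(i)] If $X\Rightarrow Y$, then for every $Q\in X$ there is $Q'\in Y$ with $Q\to Q'$.
\item[(ii)] For every run $(X^\alpha)_{\alpha\le\gamma}$ and every $R^0\in X^0$ there is an iteration $(R^\alpha)_{\alpha\le\gamma}$ with $R^\alpha\in X^\alpha$ for all $\alpha$.
\item[(iii)] If $Q\subseteq R$ are restrictions and $T_i(R)\cov_RQ_i$ for all $i$, then $[R]\Rightarrow[Q]$.
\end{itemize}
\end{lemma}

\Proof
(i) Take $R\in X$ and $R'\in Y$ with $R\to R'$, and an equivalence $f$ of $R$ with $Q$. Put
\[
Q'_i:=\{q\in Q_i\mid q\equiv_Qf_i(s)\text{ for some }s\in R'_i\}.
\]
To see that this set is closed, let $q^k$ converge to $q$, where $q^k\equiv_Qf_i(s^k)$ and $s^k\in R'_i$. We may assume that $s^k$ converges to some $s\in R'_i$. By Lemma~\ref{lem:equiv}(i),
\[
d_i^Q(q,f_i(s))\le d_i^Q(q,q^k)+d_i^R(s^k,s),
\]
and the right side tends to $0$.

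Each $q\in U_i(Q)$ is a $Q$-duplicate of some $f_i(s)$ with $s\in R_i$. By invariance $f_i(s)\in U_i(Q)$ and $s\in U_i(R)\subseteq R'_i$. So $q\in Q'_i$, which shows $Q\to Q'$. Finally, $f$ restricts to an equivalence of $R'$ with $Q'$.

(ii) Use (i) at successor stages and Lemma~\ref{lem:inf} at limit stages.

(iii) Let $R'_i$ be the closed set of elements of $R_i$ with an $R$-duplicate in $Q_i$. Then $R\to R'$, and the inclusion of $Q$ in $R'$ is an equivalence.
\HB

Call a class \bfe{reachable} if it contains some $R$ with $G\to^*R$. By Lemma~\ref{lem:lift}(ii), a run that starts in a reachable class consists of reachable classes. The first part of the next lemma is the confluence argument of \cite{Apt11}, carried out on classes. The second part deals with limits.

\begin{lemma}[Confluence]\label{lem:conf}
\mbox{}
\begin{itemize}
\item[(i)] For every reachable class $X$ there is a class $W$ such that $X\Rightarrow Y$ implies $Y\Rightarrow W$.
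\item[(ii)] Let $(X^\alpha)_{\alpha\le\lambda}$ be a run with $X^0$ reachable and $\lambda$ a limit. Let $(Y^\alpha)_{\alpha<\lambda}$ be non-increasing, with $X^\alpha\Rightarrow Y^\alpha$ for all $\alpha<\lambda$. Then $X^\lambda\Rightarrow\inf_{\alpha<\lambda}Y^\alpha$.
\end{itemize}
\end{lemma}

\Proof
(i) Take $R\in X$ with $G\to^*R$ and put $W:=[T(R)]$. If $X\Rightarrow Y$, then by Lemma~\ref{lem:lift}(i) we have $R\to R'$ for some $R'\in Y$. So $T(R)\subseteq R'$, and $T_i(R')\cov_{R'}T_i(R)$ by weak hereditarity. Lemma~\ref{lem:lift}(iii) gives $Y\Rightarrow W$.

(ii) By Lemma~\ref{lem:lift} there is an iteration $(R^\alpha)_{\alpha\le\lambda}$ with $G\to^*R^0$ and $R^\alpha\in X^\alpha$, and there are $Q^\alpha\in Y^\alpha$ with $R^\alpha\to Q^\alpha$ for $\alpha<\lambda$. By Lemma~\ref{lem:inf}, along some increasing cofinal sequence $(\alpha_k)$ the $Q^{\alpha_k}$ converge to a restriction $Q$ with $[Q]=\inf_{\alpha<\lambda}Y^\alpha$. For each $\alpha<\lambda$ we have $Q^{\alpha_k}\subseteq R^\alpha$ for large $k$. So $Q\subseteq R^\lambda$.

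Let $s\in T_i(R^\lambda)$. Since $G\to^*R^{\alpha_k}\to^*R^\lambda$, weak hereditarity provides an $R^\lambda$-duplicate $t^k$ of $s$ in $T_i(R^{\alpha_k})\subseteq Q_i^{\alpha_k}$. A cluster point of $(t^k)$ lies in $Q_i$ and is again an $R^\lambda$-duplicate of $s$. Thus $T_i(R^\lambda)\cov_{R^\lambda}Q_i$ for all $i$, and Lemma~\ref{lem:lift}(iii) applies.
\HB

It remains to fill in a transfinite tiling diagram, a device from infinitary rewriting \cite[Chapter 12]{Ter03}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Let $(X^\alpha)_{\alpha\le\gamma}$ and $(Y^\beta)_{\beta\le\delta}$ be runs starting in $[G]$. We construct classes $W^{\alpha,\beta}$, for $\alpha\le\gamma$ and $\beta\le\delta$, such that $W^{\alpha,0}=X^\alpha$, $W^{0,\beta}=Y^\beta$, and every row ($\alpha$ fixed) and every column ($\beta$ fixed) is a run. We add the rows by recursion on $\alpha$. Row $0$ is given. Each completed row is a run starting in some $X^\alpha$, so its entries are reachable.

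Suppose that row $\alpha<\gamma$ is complete. We define row $\alpha+1$ by recursion on $\beta$, maintaining
\[
W^{\alpha,\beta}\Rightarrow W^{\alpha+1,\beta}.
\]
Start with $W^{\alpha+1,0}:=X^{\alpha+1}$. Given $W^{\alpha+1,\beta}$, apply Lemma~\ref{lem:conf}(i) to $W^{\alpha,\beta}$. It yields a class $W^{\alpha+1,\beta+1}$ to which both $W^{\alpha+1,\beta}$ and $W^{\alpha,\beta+1}$ reduce in one $\Rightarrow$ step. For a limit $\beta$ put $W^{\alpha+1,\beta}:=\inf_{\beta'<\beta}W^{\alpha+1,\beta'}$, which exists by Lemma~\ref{lem:inf}. The displayed relation then follows from Lemma~\ref{lem:conf}(ii), applied to row $\alpha$.

Suppose next that $\alpha$ is a limit and that all earlier rows are complete. Put $W^{\alpha,\beta}:=\inf_{\alpha'<\alpha}W^{\alpha',\beta}$ for all $\beta$. Then $W^{\alpha,0}=X^\alpha$, and the columns up to row $\alpha$ are runs that start in reachable classes. Lemma~\ref{lem:conf}(ii), applied to columns $\beta$ and $\beta+1$, gives $W^{\alpha,\beta}\Rightarrow W^{\alpha,\beta+1}$. For a limit $\beta$ we have
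\[
W^{\alpha,\beta}=\inf_{\alpha'<\alpha}\ \inf_{\beta'<\beta}W^{\alpha',\beta'}.
\]
So $W^{\alpha,\beta}$ is the infimum of $\{W^{\alpha',\beta'}\mid\alpha'<\alpha,\ \beta'<\beta\}$. This set has the same lower bounds as $\{W^{\alpha,\beta'}\mid\beta'<\beta\}$, so $W^{\alpha,\beta}=\inf_{\beta'<\beta}W^{\alpha,\beta'}$. Hence row $\alpha$ is a run, and the construction is complete.

Suppose now that $X^\gamma=[R]$ and $Y^\delta=[Q]$, where $T(R)=R$ and $T(Q)=Q$. The only step from $R$ is $R\to R$. So by Lemma~\ref{lem:lift}(ii) every run starting in $[R]$ is constant, and the same holds for $[Q]$. Applying this to row $\gamma$ and column $\delta$ gives
\[
[R]=W^{\gamma,\delta}=[Q].
\]
Any two outcomes of $G$ give rise to two such runs, so they are equivalent.
\HB

The proof also allows duplicates to be discarded along the way. By Lemma~\ref{lem:lift}(iii) we still obtain a run if each step passes from $R$ to any restriction $R'\subseteq R$ that retains an $R$-duplicate of every strategy undominated in $R$. So if such a process starts in $G$ and ends in a restriction fixed by $T$, that restriction is equivalent to the outcomes of $G$.

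\end{document}
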